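# Error bounds for higher-order cubic stratification: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Chopin and Gerber (2024). That theorem concerns two stratified estimators of $\int_{[0,1]^s}f(u)\,\mathrm du$ whose control variates are built from finite differences. It states that they are unbiased and that, for $n$ evaluations of an $r$ times continuously differentiable function $f$, their error is of order $n^{-1/2-r/s}$ in root mean square and with high probability, and of order $n^{-r/s}$ almost surely. Our proof needs no error analysis of the finite differences. It uses only that the contribution of each cube is a bounded, local, linear functional of $f$, which is not random when $f$ is a polynomial of degree less than $r$. The same argument covers the estimator that Chopin and Gerber designed for vanishing functions.

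## 1. Introduction

### 1.1. Background

We consider the unbiased estimation of $\mathcal I(f):=\int_{[0,1]^s}f(u)\,\mathrm du$ from $n$ values of a function $f\in\mathcal C^r([0,1]^s)$. On this class, the best possible order of the root mean square error (RMSE) is $n^{-1/2-r/s}$, and the best possible order for a deterministic rule is $n^{-r/s}$ (Bahvalov, 1959; Novak, 1988). Haber (1966, 1967) reached the first rate for $r=1$ and $r=2$ by cutting $[0,1]^s$ into $k^s$ cubes and sampling one point, or one antithetic pair, in each cube.

Chopin and Gerber (2024), henceforth CG, reached it for every $r$ with at most three evaluations per cube. They add to Haber's estimators a control variate given by a Taylor polynomial, whose coefficients are replaced by finite differences of the values of $f$ at the centres of the cubes. Their main result (CG, Theorem 1) establishes unbiasedness and three error bounds.

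The proof in CG goes through three successive estimates. The first bounds the error of a univariate difference formula (their Lemma 1). The second propagates this error, by induction, to mixed derivatives (their Lemma 2 and Appendix C.1). The third expands the error made in a cube in terms of the errors made on all the derivatives (their Lemma 3 and Appendix C.2).

### 1.2. Motivation and plan

Our purpose is to show that these estimates can be dispensed with. The term that a cube contributes to the estimator is linear in $f$, and it is not random when $f$ is a polynomial of degree less than $r$. Subtracting such a polynomial from $f$ therefore does not change the fluctuation of that term. We subtract the Taylor polynomial of $f$ at the centre of the cube. What remains is $\mathcal O(k^{-r})$ at every point that the term uses, and the triangle inequality concludes. The numerical derivatives of $f$ are never compared with its true derivatives.

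Section 2 defines the estimators and proves Theorem 1 of CG, for the same estimators and under the same assumptions. Section 3 applies the argument to their vanishing estimator (CG, Theorem 3). Section 4 indicates what the argument leaves out. We use no result of CG. Apart from Lagrange interpolation, our only tools are Taylor's theorem and Hoeffding's inequality, both recalled below.

### 1.3. Connection with approximation theory

Bounding a functional that annihilates polynomials by first subtracting a polynomial is a classical device, which underlies the lemma of Bramble and Hilbert (1970). Davydov and Schaback (2018, Proposition 3) use it to bound the error of numerical differentiation formulas. Haber (1969) uses exactness on polynomials to analyse random quadrature rules applied separately in each cube.

The closest argument we know of is that of Kunsch (2023, Theorem 2.1). It combines a Sobolev bound on the interpolation error in each cube with Hoeffding's inequality; see also Kunsch and Rudolf (2019) for $r=1$. It concerns a different estimator, which interpolates $f$ inside each cube and needs $2\binom{r+s-1}{s}$ evaluations per cube.

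We claim no novelty for the device itself, nor for the concluding use of Hoeffding's inequality, which is as in CG. The simplification comes from applying the device once, to the whole contribution of a cube, in a form (Lemma 2) that allows this contribution to use points of neighbouring cubes.

### 1.4. Notation and standard facts

We use the usual multi-index notation $|\alpha|$, $\alpha!$, $u^\alpha$, $D^\alpha$, and set $\|f\|_r:=\max_{|\alpha|=r}\|D^\alpha f\|_\infty$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^s$, $e_j$ for the $j$-th basis vector, and $\mathcal P$ for the space of polynomials on $\mathbb R^s$ of total degree less than $r$.

The centres of the cubes form the grid
$$\mathfrak C_k:=\{(i-\tfrac12)/k:\ i=1,\dots,k\}^s .$$
The variables $U_c$, one for each centre $c$, are independent and uniform on $[-\frac1{2k},\frac1{2k}]^s$.

The domain $\Omega$ is $[0,1]^s$ in Section 2 and $\mathbb R^s$ in Section 3. For $c\in\Omega$ and a continuous function $g$ on $\Omega$, let
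$$M_c(g):=\max\{|g(x)|:\ x\in\Omega,\ \|x-c\|\le r/k\}.$$

*Taylor's theorem.* Let $f\in\mathcal C^r(\Omega)$ and let $T_c\in\mathcal P$ be its Taylor polynomial of degree $r-1$ at $c$. Then $|f(x)-T_c(x)|\le\|f\|_r\,(s\|x-c\|)^r/r!$ for all $x\in\Omega$. Hence
$$M_c(f-T_c)\le \frac{(sr)^r}{r!}\,\|f\|_r\,k^{-r}.\tag{1}$$

*Hoeffding's inequality* (Hoeffding, 1963). If $S$ is a sum of at most $n$ independent centred random variables, each bounded by $b$ in absolute value, then
$$\mathbb P\Big(|S|\le b\sqrt{2n\log(2/\delta)}\Big)\ge1-\delta,\qquad\forall\delta\in(0,1).\tag{2}$$

## 2. Integration of functions in $\mathcal C^r([0,1]^s)$

Throughout this section, $k\ge r\ge1$.

### 2.1. Numerical derivatives

Let $1\le a<l\le r$ and let $\kappa_1,\dots,\kappa_l$ be distinct integers with $|\kappa_i|<r$. Let $w_i$ be the $a$-th derivative at $0$ of the $i$-th Lagrange basis polynomial for these nodes. Differentiating the interpolation formula gives
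$$\sum_{i=1}^l w_i\,q(\kappa_i)=q^{(a)}(0)\qquad\text{for every polynomial $q$ of degree less than $l$.}\tag{3}$$
These are the usual finite difference weights (Fornberg, 1988), which CG obtain by solving (3) as a Vandermonde system. There are finitely many choices of $a$, $l$ and $(\kappa_i)$. Thus $\sum_i|w_i|\le W$ for a constant $W\ge1$ that depends only on $r$.

As in CG (Appendix C.1), mixed derivatives are computed one coordinate at a time. For $c\in\mathfrak C_k$, set $\widehat D^0g(c):=g(c)$. If $0<|\alpha|<r$, choose a coordinate $j$ with $a:=\alpha_j>0$, let $\beta:=\alpha-ae_j$ and $l:=r-|\beta|$, and set
$$\widehat D^\alpha g(c):=k^a\sum_{i=1}^l w_i\,\widehat D^\beta g(c+\kappa_ie_j/k).\tag{4}$$
Here the $\kappa_i$ are chosen so that the points $c+\kappa_ie_j/k$ lie in $\mathfrak C_k$. This is possible because $k\ge l$: take $l$ consecutive grid points that include $c$. The choices may differ from one use of (4) to the next, but they depend neither on $g$ nor on the $U_c$.

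**Lemma 1.** *Let $c\in\mathfrak C_k$ and $|\alpha|<r$. Then*

(i) *$\widehat D^\alpha p(c)=D^\alpha p(c)$ for all $p\in\mathcal P$;*

(ii) *$|\widehat D^\alpha g(c)|\le (Wk)^{|\alpha|}M_c(g)$ for all continuous $g$.*

*Proof.* Part (i) is trivial for $\alpha=0$. If it holds for $\beta$, the right-hand side of (4) for $g=p$ is $k^a\sum_iw_iq(\kappa_i)$, where $q(t):=D^\beta p(c+te_j/k)$ has degree less than $l$. By (3), this equals $k^aq^{(a)}(0)=D^\alpha p(c)$.

For (ii), unfold the recursion. Each level moves a new coordinate by less than $r/k$, and multiplies the sum of the absolute values of the weights by at most $Wk^a\le(Wk)^a$. ∎

### 2.2. The two estimators

Let $\mu_\alpha:=\mathbb E[U_c^\alpha]$. For $c\in\mathfrak C_k$ and $\|u\|\le1/(2k)$, let
$$Q_c(g,u):=g(c+u)-\sum_{0<|\alpha|<r}\frac{\widehat D^\alpha g(c)}{\alpha!}\,(u^\alpha-\mu_\alpha).\tag{5}$$
The two estimators of CG are
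$$\widetilde{\mathcal I}_{r,k}(f):=\frac1{k^s}\sum_{c\in\mathfrak C_k}Q_c(f,U_c),\qquad
\widehat{\mathcal I}_{r,k}(f):=\frac1{k^s}\sum_{c\in\mathfrak C_k}\frac{Q_c(f,U_c)+Q_c(f,-U_c)}2 .\tag{6}$$
The first is their equation (10). In the second, the terms with $|\alpha|$ odd cancel, since then $\mu_\alpha=0$ and $(-u)^\alpha=-u^\alpha$. What remains is their equation (9).

The number of evaluations is $n=2k^s$ for $\widetilde{\mathcal I}_{r,k}$ and $n=3k^s$ for $\widehat{\mathcal I}_{r,k}$. Haber's two estimators are $\widetilde{\mathcal I}_{1,k}$ and $\widehat{\mathcal I}_{2,k}$, for which $k^s$ and $2k^s$ evaluations suffice. We shall use only that $k^s\le n\le3k^s$.

### 2.3. Error bounds

The next lemma is the only place where the smoothness of $f$ is used.

**Lemma 2.** *Let $c\in\Omega$ and $\Lambda<\infty$. Let $L_c$ be a random linear functional on the continuous functions on $\Omega$ such that*

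(A) *$L_cp$ is not random, for all $p\in\mathcal P$;*

(B) *$|L_cg|\le\Lambda M_c(g)$, for all continuous $g$.*

*Then, with $K:=2\Lambda(sr)^r/r!$, we have for all $f\in\mathcal C^r(\Omega)$*
$$|L_cf-\mathbb E[L_cf]|\le K\,\|f\|_r\,k^{-r}.$$

*Proof.* Let $R:=f-T_c$. By (A), $L_cf-\mathbb E[L_cf]=L_cR-\mathbb E[L_cR]$. By (B), this is at most $2\Lambda M_c(R)$ in absolute value. Now apply (1). ∎

**Theorem 1** (CG, Theorem 1). *Let $r,s\ge1$. There is a constant $C_{s,r}<\infty$ such that, for all $f\in\mathcal C^r([0,1]^s)$, all $k\ge r$ and all choices made in (4),*

1. $\mathbb E\big[\widehat{\mathcal I}_{r,k}(f)\big]=\mathcal I(f)$;

2. $\big(\mathbb E\,|\widehat{\mathcal I}_{r,k}(f)-\mathcal I(f)|^2\big)^{1/2}\le C_{s,r}\|f\|_r\,n^{-\frac12-\frac rs}$;

3. $|\widehat{\mathcal I}_{r,k}(f)-\mathcal I(f)|\le C_{s,r}\|f\|_r\,n^{-\frac rs}$ *with probability one;*

4. *for all $\delta\in(0,1)$, with probability at least $1-\delta$,*
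$$|\widehat{\mathcal I}_{r,k}(f)-\mathcal I(f)|\le C_{s,r}\|f\|_r\,n^{-\frac12-\frac rs}\sqrt{2\log(2/\delta)}.$$

*The same four statements hold for $\widetilde{\mathcal I}_{r,k}(f)$.*

*Proof.* Write either estimator in (6) as $k^{-s}\sum_cL_cf$. The control variate in (5) is centred at $u=\pm U_c$. Hence $k^{-s}\mathbb E[L_cf]$ is the integral of $f$ over the cube with centre $c$, which proves part 1.

We next check (A) and (B). If $p\in\mathcal P$, then $p(c+u)=\sum_{|\alpha|<r}D^\alpha p(c)\,u^\alpha/\alpha!$. By Lemma 1(i),
$$Q_c(p,u)=p(c)+\sum_{0<|\alpha|<r}\frac{D^\alpha p(c)}{\alpha!}\,\mu_\alpha .$$
This does not depend on $u$, so (A) holds. For $\alpha\ne0$ we have $|u^\alpha-\mu_\alpha|\le2(2k)^{-|\alpha|}\le k^{-|\alpha|}$. By Lemma 1(ii),
$$|Q_c(g,u)|\le\Lambda M_c(g),\qquad\Lambda:=\sum_{|\alpha|<r}\frac{W^{|\alpha|}}{\alpha!},$$
so (B) holds.

The error $S:=k^{-s}\sum_c(L_cf-\mathbb E[L_cf])$ is a sum of at most $n$ independent centred terms. By Lemma 2, and since $n\le3k^s$, each term is bounded in absolute value by
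$$K\|f\|_r\,k^{-s-r}\le b:=C_{s,r}\|f\|_r\,n^{-1-r/s},\qquad C_{s,r}:=3^{1+r/s}K.\tag{7}$$
Therefore $\mathbb E[S^2]\le nb^2$ and $|S|\le nb$, which are parts 2 and 3. Part 4 is (2). ∎

In particular, both estimators are exact on $\mathcal P$, where $\|f\|_r=0$. Since $K\le C_{s,r}$, the proof also yields Lemma 3 of CG with the same constant as in the theorem: take $h_{k,c}(U_c)=L_cf-\mathbb E[L_cf]$.

**Remark 1.** Theorem 1 holds for any deterministic linear formulas $\widehat D^\alpha$ on the grid that have the two properties in Lemma 1. This includes any formulas that satisfy the conclusions of Lemma 2 of CG. Property (i) is their error bound for $f\in\mathcal P$. Property (ii) holds, for a suitable $W$, because they use at most $r^{|\alpha|}$ nodes within distance $r/k$ of $c$, with weights that are $k^{|\alpha|}$ times a product of at most $|\alpha|$ elements of a fixed finite set.

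We took (4) from the proof of that lemma rather than from its statement, whose conditions on the nodes cannot be met literally for mixed derivatives. They ask for at least $r(r-1)$ distinct values of a coordinate among $2r-1$ possible ones, with $r\ge3$. By the above, the theorem does not depend on how those conditions are read.

**Remark 2.** Suppose that $f$ is only in $\mathcal C^\nu([0,1]^s)$, with $1\le\nu<r$. In the proof of Lemma 2, take for $T_c$ the Taylor polynomial of degree $\nu-1$, which still belongs to $\mathcal P$. Theorem 1 then holds for the same estimators of order $r$, with $\|f\|_\nu$ and $\nu/s$ in place of $\|f\|_r$ and $r/s$, and with another constant depending only on $s$ and $r$. Overestimating the smoothness thus costs nothing in the rate, even though some of the derivatives being approximated may not exist.

## 3. Integration of vanishing functions

### 3.1. The estimator

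Let $\mathcal C^r_0([0,1]^s)$ be the set of $f\in\mathcal C^r([0,1]^s)$ such that $D^\alpha f=0$ on the boundary for all $|\alpha|\le r$. The extension $\bar f$ of such a function by zero belongs to $\mathcal C^r(\mathbb R^s)$, and $\|\bar f\|_r=\|f\|_r$.

Let $\lambda_1,\dots,\lambda_r$ be the first $r$ terms of the sequence $1,-1,3,-3,\dots$, and let $m:=\max_j|\lambda_j|\le r$. Let $\gamma_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial for these nodes, so that
$$\sum_{j=1}^r\gamma_j\,q(\lambda_j)=q(0)\qquad\text{for every polynomial $q$ of degree less than $r$.}\tag{8}$$
On the enlarged grid $\mathfrak C_{m,k}:=\{(i-\frac12)/k:\ i=1-m,\dots,k+m\}^s$, the vanishing estimator of CG is
$$\widehat{\mathcal I}^{\,0}_{r,k}(f):=\frac1{k^s}\sum_{c\in\mathfrak C_{m,k}}L_c\bar f,\qquad L_cg:=\sum_{j=1}^r\gamma_j\,g(c+\lambda_jU_c).$$
It uses $n=r(k+2m)^s$ evaluations of $\bar f$. Counting only those that fall in $[0,1]^s$ would decrease $n$, and so would only weaken the bounds below.

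### 3.2. Error bounds

**Theorem 2** (CG, Theorem 3). *Let $r,s\ge1$. For all $f\in\mathcal C_0^r([0,1]^s)$ and all $k\ge2$, parts 1–4 of Theorem 1 hold for $\widehat{\mathcal I}^{\,0}_{r,k}(f)$, with a constant that depends only on $s$ and $r$.*

*Proof.* Unbiasedness follows from a covering argument, as in CG. The density of $c+\lambda_jU_c$ equals $(k/|\lambda_j|)^s$ on the cube with centre $c$ and side $|\lambda_j|/k$. As $c$ ranges over $\mathfrak C_{m,k}$, almost every point of $[0,1]^s$ lies in exactly $|\lambda_j|^s$ of these cubes. Hence $k^{-s}\sum_c\mathbb E[\bar f(c+\lambda_jU_c)]=\mathcal I(f)$ for each $j$. Since $\sum_j\gamma_j=1$ by (8), part 1 follows.

For $p\in\mathcal P$, applying (8) to $q(t)=p(c+tU_c)$ gives $L_cp=p(c)$, so (A) holds. Since $\|\lambda_jU_c\|\le r/k$, condition (B) holds with $\Lambda=\sum_j|\gamma_j|$. There are at most $n$ centres, and $n\le r(r+1)^sk^s$ because $k\ge2$. The last paragraph of the proof of Theorem 1 therefore applies, with $r(r+1)^s$ in place of $3$ in (7). ∎

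## 4. Future work

Conditions (A) and (B) give only upper bounds. The central limit theorem of CG (their Theorem 2) also requires a lower bound on the variance, and we have not addressed it. Nor have we tried to make $C_{s,r}$ small. As Lemma 2 leaves the difference formulas largely free, it would be natural to look for those that minimise $\Lambda$, in the spirit of Davydov and Schaback (2018).
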